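\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\O{\mathsf{O}}
\def\SO{\mathsf{SO}}
\def\der{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\cH{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title{When are two datasets enough? Symmetry of the viewing density and the method of double moments in cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of double moments of Kileel, Mickelin, Singer and Xu reconstructs a molecule from the first two moments of two cryo-EM datasets, one with uniform viewing directions and one with an unknown viewing density $\rho$. Its solution is known to be unique for generic $\rho$. We ask what it determines for a given $\rho$. We keep the other hypotheses: $\rho$ is in-plane uniform and even, and the radial functions of the molecule are independent (in a topological sense if there is no angular bandlimit). Without a bandlimit, and for every integrable $\rho$, we prove that the moments determine $\rho$ up to rotation. They determine the molecule exactly up to $\O(3)$ and an explicit group of orthogonal operators, built from linear combinations of the symmetries of $\rho$. For smooth $\rho$ with finitely many symmetries, the molecule has the same ambiguities at every sufficiently large bandlimit. The threshold depends on $\rho$ and is not effective. Consequently, for smooth $\rho$ and large bandlimit, recovery is unique if and only if no nontrivial rotation preserves $\rho$, and the number of incongruent solutions is $1$, $2$, $16$ or uncountable. The proofs use no computer assistance.
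\end{abstract}

\section{Introduction}

Single-particle cryo-electron microscopy (cryo-EM) seeks a three-dimensional structure from noisy projections in unknown directions. Second moments are attractive statistics for this task, since at high noise they are much cheaper to estimate than third moments. With uniform viewing directions, however, they leave one orthogonal matrix undetermined in each spherical harmonic degree \cite{Kam}. Kileel, Mickelin, Singer and Xu \cite{KMSX} proposed to find these matrices from a second dataset with preferred orientations. They showed that this \emph{method of double moments} identifies a structure of bandlimit $L\ge3$ with independent radial functions, provided that the coefficients of the second viewing density are generic through degree $2L$.

The exceptional set in that theorem is not described, and it changes with $L$. The theorem therefore does not say whether a specimen with one preferred view will do, or with two, or with a Bingham distribution of views. Nor does it say what remains unknown when a specimen is exceptional.

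This paper answers these questions when the bandlimit is infinite, or when it is large and the density is smooth, except that we do not list all bandlimited solutions for axially symmetric densities. The answer depends only on the symmetry group of the viewing density. The ambiguity is usually much larger than that group, because orthogonal \emph{linear combinations} of symmetries also preserve the moments. Our main result is that nothing else does. Kam's ambiguity and unique recovery are the two extreme cases.

The rest of this section fixes the model and reviews earlier work. Section~\ref{sec:prelim} rewrites the moments as operators and states the problem. Section~\ref{sec:unique} solves it without a bandlimit, and Section~\ref{sec:band} treats bandlimited structures. Section~\ref{sec:count} counts solutions and gives examples, and Section~\ref{sec:concl} concludes. Auxiliary results are proved in the appendices.

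\subsection{Notation}

The sphere $S^2$ and the group $\SO(3)$ carry their invariant probability measures. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2(S^2)$. We write $\cH_\ell$ for the real spherical harmonics of degree $\ell$, $\Pi_\ell$ for the projection onto $\cH_\ell$, and $P_\ell$ for the Legendre polynomial. Put $V_L=\cH_0\oplus\dots\oplus\cH_L$, and let $V_\infty$ be the space of all polynomials on $S^2$. Operators are extended to complex functions by linearity.

For $g\in\O(3)$ let $T_gf(x)=f(g^{-1}x)$. Multiplication by a function $a$ is denoted by $M_a$, and the spherical Laplacian by $\Delta$. For $\rho\in L^1(S^2)$ put $\rho_p=\Pi_p\rho$ and $\rho^{\downarrow P}=\sum_{p\le P}\rho_p$. Finally, $e_1,e_2,e_3$ is the standard basis of $\R^3$, and $e(\varphi)=(\cos\varphi,\sin\varphi,0)$.

\subsection{Image formation model}

Let $\Phi:\R^3\to\R$ be the structure. The Fourier transform of its projection in orientation $R\in\SO(3)$ is $(r,\varphi)\mapsto\widehat\Phi(rRe(\varphi))$. We work with the real \emph{shells}
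\[
f_r(x)=\operatorname{Re}\widehat\Phi(rx)+\operatorname{Im}\widehat\Phi(rx),\qquad x\in S^2,\quad r\in\mathcal R.
\]
Here $\mathcal R\subset(0,\infty)$ is the set of observed radii, such as a grid or an interval. Nothing is lost, since $2\widehat\Phi(rx)=(1+\ii)f_r(x)+(1-\ii)f_r(-x)$.

A \emph{viewing density} is an even probability density $\rho\in L^1(S^2)$. Orientations are drawn from $\rho(Re_3)\,\der R$. This is the in-plane uniform model of \cite{KMSX}, in which chirality invariance removes the odd harmonics of $\rho$. After subtracting the noise bias, the first two population moments are equivalent to
\begin{align*}
m_1[\Phi,\rho](r,\varphi)&=\int f_r(Re(\varphi))\,\rho(Re_3)\,\der R,\\
m_2[\Phi,\rho](r,\varphi,s,\psi)&=\int f_r(Re(\varphi))\,f_s(Re(\psi))\,\rho(Re_3)\,\der R.
\end{align*}
The \emph{double moments} of $(\Phi,\rho)$ are $m_j[\Phi,1]$ and $m_j[\Phi,\rho]$ for $j=1,2$.

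\subsection{Existing results}

\paragraph{Uniform orientations.} The ambiguity left by two moments was found by Kam \cite{Kam}. It can be addressed with sparsity \cite{Sparse}, with clean projections \cite{Levin}, or with the third moment; see \cite{Balanov} and the references there.

\paragraph{Non-uniform orientations.} Sharon et al.\ \cite{Sharon} proved uniqueness from two moments for a known, totally non-uniform distribution under rank conditions. For unknown distributions they obtained finiteness by computation, over a range of bandlimits. The theorem of \cite{KMSX} quoted above is the closest result to ours; its base case is checked numerically. For the model without tomographic projection, Bendory et al.\ \cite{BEKKS} recover generic signals from two moments. Their distribution either has invertible Fourier coefficients or is generic among in-plane uniform ones. All these results concern bandlimited structures, and none describes the solutions for a prescribed in-plane uniform distribution. The nearest analogue of our criterion is in cyclic multireference alignment, where aperiodicity of the shift distribution plays the role of asymmetry \cite{Abbe}.

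\paragraph{Tools.} Intertwining operators by elements of a group algebra is the idea of transplantation in spectral geometry \cite{Berard}. We use the known argument that a weighted composition operator intertwining Laplacians comes from an isometry; see \cite{AK}. Polynomial algebras closed under the gradient product appear in the theory of Laplacian algebras \cite{MR}. In the bandlimited case we use Weinstein's averaging method \cite{Weinstein}, together with a degree-by-degree scheme modeled on that of \cite{KMSX}.

\subsection{Contributions}

All statements assume radial independence of the structure (Assumption~\ref{ass}).
\begin{itemize}
\item For structures without a bandlimit and for \emph{every} viewing density, we find all pairs with the given double moments (Theorem~\ref{thm:inf}). In particular, the density is always determined up to rotation.
\item For every smooth density with finite symmetry group, we do the same at all sufficiently large bandlimits (Theorem~\ref{thm:fin}). One explicit density of degree four gives uniqueness for all large $L$, whereas \cite{KMSX} needs generic coefficients through degree $2L$.
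\item We count the solutions at infinite or large bandlimit (Corollary~\ref{cor:count}). In general position, one von Mises--Fisher mode leaves uncountably many molecules, two modes leave exactly two, and three modes leave one. A Bingham density with distinct eigenvalues leaves exactly sixteen.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Representation of the structure}

We identify a structure with its family of shells, which we always take to be smooth. This is automatic if $\Phi$ is integrable with compact support. The structure has \emph{bandlimit} $L<\infty$ if every $f_r$ lies in $V_L$. We write $L=\infty$ when no bandlimit is imposed.

A \emph{Kam operator} of level $L$ is an operator $U=\bigoplus_{\ell\le L}O_\ell$, where $O_\ell$ is an orthogonal map of $\cH_\ell$ and $O_0=1$. For $L=\infty$ it commutes with $\Delta$ and preserves all Sobolev norms, so it acts continuously on $C^\infty(S^2)$. We write $U\Phi$ for the structure with shells $Uf_r$. The structures $T_g\Phi$, $g\in\O(3)$, are called \emph{congruent} to $\Phi$.

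\begin{assumption}[Radial independence]\label{ass}
If $L<\infty$, the shells of $\Phi$ span $V_L$. If $L=\infty$, their span is dense in $C^\infty(S^2)$.
\end{assumption}

For finite $L$ this is the linear independence of the radial functions assumed in \cite{KMSX}. For $L=\infty$ it also excludes infinite linear relations with polynomially bounded coefficients. The condition is generic in the sense of Baire.

\begin{lemma}\label{lem:baire}
Suppose $\mathcal R$ contains an open interval. Then Assumption~\ref{ass} with $L=\infty$ holds on a dense $G_\delta$ subset of the real $L^2$ space of the unit ball.
\end{lemma}

\subsection{Symmetries of the viewing density}

Let $G_\rho=\{g\in\O(3):T_g\rho=\rho\}$ and $G_\rho^+=G_\rho\cap\SO(3)$. Since $\rho$ is even, $G_\rho=G_\rho^+\times\{\pm I\}$. For finite $L$ define
\[
\Omega_L(\rho)=\bigl\{\text{Kam operators of level $L$ in }\operatorname{span}_\R\{T_g|_{V_L}:g\in G_\rho\}\bigr\}.
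\]
Let $\Omega_\infty(\rho)$ consist of the Kam operators whose restriction to each $V_L$ lies in $\Omega_L(\rho)$. These sets are groups, because the span is an algebra closed under transposition.

\subsection{Operator expressions for the moments}

For continuous functions $f,\tilde f$ on $S^2$ put
\[
c_n(f;R)=\frac1{2\pi}\int_0^{2\pi}f(Re(\varphi))e^{-\ii n\varphi}\,\der\varphi,\qquad
b^n_\rho(f,\tilde f)=\int c_n(f;R)\,\overline{c_n(\tilde f;R)}\,\rho(Re_3)\,\der R.
\]
The moment $m_2[\Phi,\rho]$ depends on the angles only through $\varphi-\psi$, and its Fourier coefficients are $b^n_\rho(f_r,f_s)$. Also $m_1[\Phi,\rho]=b^0_\rho(f_r,1)$.

Let $Y_\ell^n$ be the usual complex harmonics, normalized to have norm one. Then $Y_\ell^n(e(\varphi))=N_\ell^ne^{\ii n\varphi}$, where the real constant $N_\ell^n$ is nonzero exactly when $|n|\le\ell$ and $n\equiv\ell\pmod 2$. Hence $c_n(f;R)=N_\ell^n\langle f,T_RY_\ell^n\rangle$ for $f\in\cH_\ell$.

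Call $(n,k,\ell)$ \emph{admissible} if $N_k^nN_\ell^n\ne0$. For such a triple define
\begin{equation}\label{eq:B}
B^n_{k\ell}(\rho)f=\int\langle f,T_RY_\ell^n\rangle\,T_RY_k^n\;\rho(Re_3)\,\der R,\qquad f\in\cH_\ell.
\end{equation}
For $f\in\cH_\ell$ and $\tilde f\in\cH_k$ we then have
\begin{equation}\label{eq:bB}
b^n_\rho(f,\tilde f)=N_k^nN_\ell^n\,\langle B^n_{k\ell}(\rho)f,\tilde f\rangle,
\end{equation}
and the left side is zero for inadmissible triples. Up to normalization and conventions, the operators \eqref{eq:B} are the matrices $\mathcal B^n_{\ell,\ell'}$ of \cite{KMSX}. They are linear in $\rho$, and we use them for any even real $\rho\in L^1(S^2)$.

\begin{lemma}\label{lem:B}
The operators \eqref{eq:B} have the following properties.
\begin{enumerate}
\item[(a)] $B^n_{k\ell}(\rho)$ depends only on $\rho^{\downarrow(k+\ell)}$, and $B^n_{k\ell}(T_g\rho)=T_gB^n_{k\ell}(\rho)T_g^{-1}$ for $g\in\O(3)$.
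\item[(b)] $B^0_{p0}(\rho)1=(2p+1)^{-1/2}\rho_p$ for even $p$.
\item[(c)] $B^\ell_{\ell\ell}(\rho)$ determines $\rho^{\downarrow2\ell}$.
\item[(d)] If $\sigma\in\cH_{2\ell}$ and $(n,\ell,\ell)$ is admissible, then $B^n_{\ell\ell}(\sigma)=\binom{2\ell}{\ell+n}B^\ell_{\ell\ell}(\sigma)$.
\end{enumerate}
\end{lemma}

The starting point of our analysis is that these operators can be assembled into averages of reflections. Let $s_vx=x-2(x\cdot v)v$. For even $p\ge0$ put $h_p=(2p+1)P_p$ and
\begin{equation}\label{eq:S}
S_p(\rho)f(x)=\int_{S^2}h_p(v\cdot x)\bigl(f(x)+f(s_vx)\bigr)\rho(v)\,\der v.
\end{equation}

\begin{proposition}\label{prop:S}
Let $\rho\in L^1(S^2)$ be real and even.
\begin{enumerate}
\item[(a)] The operator $S_p(\rho)$ is bounded and self-adjoint on $L^2(S^2)$, and
\begin{equation}\label{eq:SB}
\Pi_kS_p(\rho)|_{\cH_\ell}=2\sum_{n:\,(n,k,\ell)\text{ admissible}}\langle h_p(x_3)Y_\ell^n,Y_k^n\rangle\,B^n_{k\ell}(\rho).
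\end{equation}
\item[(b)] We have $S_p(\rho)=M_{\rho_p}+K_p(\rho)$ with $K_p(\rho)$ compact. If $\rho$ is smooth, then $K_p(\rho)$ has the integral kernel
\begin{equation}\label{eq:kernel}
\frac1{|x-y|}\,h_p\Bigl(\frac{|x-y|}2\Bigr)\,\rho\Bigl(\frac{x-y}{|x-y|}\Bigr).
\end{equation}
\end{enumerate}
\end{proposition}

Thus the second moment gives access to multiplication by each single harmonic component of $\rho$, up to a compact error.

\subsection{Formal problem statement}

\begin{problem}\label{prob}
Given a viewing density $\rho$ and a structure $\Phi$ satisfying Assumption~\ref{ass}, find all pairs $(\Phi',\rho')$ with the same double moments as $(\Phi,\rho)$.
\end{problem}

For finite $L$, the following reduction is the first step in \cite[Section~4]{KMSX}.

\begin{proposition}\label{prop:red}
Let $\Phi$ and $\Phi'$ have bandlimit $L\le\infty$, let $\Phi$ satisfy Assumption~\ref{ass}, and let $\rho,\rho'$ be viewing densities. The double moments of $(\Phi,\rho)$ and $(\Phi',\rho')$ agree if and only if $\Phi'=U\Phi$ for a Kam operator $U=\bigoplus O_\ell$ such that
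\begin{equation}\label{eq:key}
O_kB^n_{k\ell}(\rho)=B^n_{k\ell}(\rho')O_\ell\qquad\text{for all admissible $(n,k,\ell)$ with }k,\ell\le L.
\end{equation}
\end{proposition}

The results of this section are proved in Appendix~\ref{app:A}.

\section{Uniqueness Theorem Without a Bandlimit}\label{sec:unique}

Our first theorem solves Problem~\ref{prob} for $L=\infty$. The density need not be generic, bounded or everywhere positive.

\begin{theorem}\label{thm:inf}
Let $\rho,\rho'$ be viewing densities, and let $\Phi$ satisfy Assumption~\ref{ass} with $L=\infty$. Then $(\Phi',\rho')$ has the same double moments as $(\Phi,\rho)$ if and only if
\[
\Phi'=T_gW\Phi\quad\text{and}\quad\rho'=T_g\rho\qquad\text{for some }g\in\O(3),\ W\in\Omega_\infty(\rho).
\]
\end{theorem}

\begin{remark}
For $\rho=1$, the group $\Omega_\infty(\rho)$ consists of all Kam operators. If $G_\rho^+$ is trivial, its elements act as $1$ on even functions and as $\pm1$ on odd functions. In that case $\Omega_\infty(\rho)=\{T_I,T_{-I}\}$, and $\Phi$ is determined up to congruence.
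\end{remark}

The proof uses two lemmas. The first removes the compact error in Proposition~\ref{prop:S}.

\begin{lemma}\label{lem:compact}
Let $w\in L^1(S^2)$ be real and not almost everywhere constant. Let $D$ be a compact self-adjoint operator on real $L^2(S^2)$. Suppose that, for some $p\ge1$, we have $\Pi_kD\Pi_\ell=0$ whenever $|k-\ell|>p$. Suppose also that
\begin{equation}\label{eq:wsym}
\int(Df)\,\tilde f\,w=\int f\,(D\tilde f)\,w\qquad\text{for all }f,\tilde f\in V_\infty.
\end{equation}
Then $D=0$.
\end{lemma}

The second lemma turns exact intertwining relations into geometry.

\begin{lemma}\label{lem:rigid}
Let $\rho$ be a viewing density, let $\rho'\in L^1(S^2)$ be real and even, and let $U$ be a Kam operator of level $\infty$. Suppose $UM_{\rho_p}=M_{\rho'_p}U$ for all even $p$. Then $U=T_gW$ and $\rho'=T_g\rho$ for some $g\in\O(3)$ and $W\in\Omega_\infty(\rho)$.
\end{lemma}

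Both lemmas are proved in Appendix~\ref{app:B}. We combine them in a statement that does not assume $\rho'\ge0$, as Section~\ref{sec:band} will need this.

\begin{proposition}\label{prop:inf}
Let $\rho$ be a viewing density and let $\rho'\in L^1(S^2)$ be real and even. If a Kam operator $U$ satisfies \eqref{eq:key} with $L=\infty$, then $U=T_gW$ and $\rho'=T_g\rho$ for some $g\in\O(3)$ and $W\in\Omega_\infty(\rho)$.
\end{proposition}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:rigid}. By Lemma~\ref{lem:B}(b) and $O_0=1$,
\begin{equation}\label{eq:rhop}
\rho'_p=O_p\rho_p\qquad\text{for all even }p.
\end{equation}
This gives the hypothesis for $p=0$, and for all $p$ if $\rho=1$. So assume $\rho\ne1$ and fix an even $p\ge2$.

The coefficients in \eqref{eq:SB} do not depend on the density. Hence \eqref{eq:key} implies $US_p(\rho)=S_p(\rho')U$. Therefore
\[
D:=U^{-1}M_{\rho'_p}U-M_{\rho_p}=K_p(\rho)-U^{-1}K_p(\rho')U.
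\]
The second expression shows that $D$ is compact. The first shows that $D$ is self-adjoint and changes harmonic degrees by at most $p$.

Let $w(x)$ be the mean of $\rho$ over the great circle perpendicular to $x$, and define $w'$ from $\rho'$ in the same way. These Funk transforms are integrable by Fubini's theorem. We have $\Pi_qw=P_q(0)\rho_q$, and $P_q(0)\ne0$ for even $q$, so $w$ is not constant. For $f,\tilde f\in V_\infty$, Parseval's identity on great circles gives
\[
\sum_nb^n_\rho(f,\tilde f)=\int(f\tilde f)(Re_1)\,\rho(Re_3)\,\der R=\int f\tilde f\,w.
\]
By \eqref{eq:bB} and \eqref{eq:key}, it follows that $\int f\tilde fw=\int(Uf)(U\tilde f)w'$. Consequently
\[
\int(Df)\,\tilde f\,w=\int\rho'_p\,(Uf)(U\tilde f)\,w'-\int\rho_p\,f\tilde f\,w,
\]
which is symmetric in $f$ and $\tilde f$. Lemma~\ref{lem:compact} gives $D=0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
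Necessity follows from Propositions~\ref{prop:red} and~\ref{prop:inf}. Conversely, Lemma~\ref{lem:B}(a) shows that the symmetries of $\rho$ commute with every $B^n_{k\ell}(\rho)$. So do their linear combinations. Thus $(T_gW,T_g\rho)$ satisfies \eqref{eq:key}, and Proposition~\ref{prop:red} applies.
\end{proof}

\section{Uniqueness Theorem for Bandlimited Structures}\label{sec:band}

We now turn to the setting of \cite{KMSX}. A compactness argument would only show that the solutions at large $L$ are close, in low degrees, to those of Theorem~\ref{thm:inf}. In fact the description becomes exact in all degrees.

\begin{theorem}\label{thm:fin}
Let $\rho$ be a smooth viewing density with $G_\rho$ finite. There is an $L_0=L_0(\rho)$ such that the following holds for every finite $L\ge L_0$. Let $\Phi$ and $\Phi'$ have bandlimit $L$, let $\Phi$ satisfy Assumption~\ref{ass}, and let $\rho'$ be any viewing density. Then $(\Phi',\rho')$ has the same double moments as $(\Phi,\rho)$ if and only if
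\[
\Phi'=T_gW\Phi\quad\text{and}\quad(\rho')^{\downarrow2L}=T_g\rho^{\downarrow2L}\qquad\text{for some }g\in\O(3),\ W\in\Omega_L(\rho).
\]
\end{theorem}

We will show that each block $O_\ell$ of high degree is a polynomial function of the earlier blocks. The equations with $k=\ell$ involve a new unknown, $\rho'_{2\ell}$. The next lemma eliminates it.

\begin{lemma}\label{lem:Q}
There are real constants $\lambda_{p,\ell}$, independent of $\rho$ and with $|\lambda_{p,\ell}|\le2p+1$, such that
\[
Q_{p,\ell}(\rho):=\Pi_\ell\bigl(S_p(\rho)-\lambda_{p,\ell}S_0(\rho)\bigr)|_{\cH_\ell}
\]
depends only on $\rho^{\downarrow(2\ell-2)}$, for all even $p$ and all $\ell\ge1$.
\end{lemma}

The remaining equations reach every harmonic of high degree.

\begin{lemma}\label{lem:span}
Let $\rho$ be a smooth viewing density with $G_\rho$ finite. Put $\mathcal E_\ell=\sum_{p\text{ even}}\Pi_\ell S_p(\rho)V_{\ell-1}$. There is an $\ell_1$ such that
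\[
\cH_\ell=\mathcal E_\ell+\sum_{q\text{ even}}Q_{q,\ell}(\rho)\,\mathcal E_\ell\qquad\text{for all }\ell>\ell_1.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:C}.

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
Sufficiency follows from Lemma~\ref{lem:B}(a), as before. For necessity, let $\mathcal S_L$ be the set of Kam operators of level $L$ that satisfy \eqref{eq:key} for some even $\rho'\in V_{2L}$. We do not require $\rho'\ge0$. By Lemma~\ref{lem:B}(a), restriction maps $\mathcal S_L$ into $\mathcal S_{L-1}$.

\emph{Step 1: $\mathcal S_L$ is algebraic.} By Lemma~\ref{lem:B}(c), for each $\ell\le L$ the polynomial $(\rho')^{\downarrow2\ell}$ is a fixed real-linear function of
\[
B^\ell_{\ell\ell}(\rho')=O_\ell B^\ell_{\ell\ell}(\rho)O_\ell^{\mathsf T}.
\]
So it is a fixed polynomial function of $O_\ell$. In particular $U$ determines $\rho'$. Substituting the expression with $\ell=L$ into \eqref{eq:key} shows that $\mathcal S_L$ is a real algebraic set.

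\emph{Step 2: high blocks are polynomials in lower blocks.} Let $L>\ell_1$ and $U\in\mathcal S_L$. For $f\in V_{L-1}$ and even $p,q$, equations \eqref{eq:SB} and \eqref{eq:key} give
\begin{align*}
O_L\bigl[\Pi_LS_p(\rho)f\bigr]&=\Pi_LS_p(\rho')Uf,\\
O_L\bigl[Q_{q,L}(\rho)\Pi_LS_p(\rho)f\bigr]&=Q_{q,L}(\rho')\Pi_LS_p(\rho')Uf.
\end{align*}
By Lemmas~\ref{lem:B}(a) and~\ref{lem:Q}, and since $\rho'$ is even, the right sides involve $\rho'$ only through $(\rho')^{\downarrow(2L-2)}$. By Step~1 they are polynomials in $O_0,\dots,O_{L-1}$. The vectors in brackets do not depend on $U$, and they span $\cH_L$ by Lemma~\ref{lem:span}. Choosing a basis among them, we obtain a polynomial map $F_L$ such that
\begin{equation}\label{eq:rec}
O_L=F_L(O_0,\dots,O_{L-1})\qquad\text{on }\mathcal S_L.
\end{equation}

\emph{Step 3: every solution extends.} For $L\ge\ell_1$ let $\mathcal Y_L$ be the image of $\mathcal S_L$ in $\mathcal S_{\ell_1}$. It consists of the points whose extension by the recursion \eqref{eq:rec} lies in $\mathcal S_L$. It is therefore the preimage of an algebraic set under a polynomial map, and so is algebraic. The sets $\mathcal Y_L$ decrease with $L$. By Hilbert's basis theorem, they are constant from some $L_0$ on.

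Let $L\ge L_0$ and $U\in\mathcal S_L$. The restriction of $U$ to level $\ell_1$ lies in every $\mathcal Y_{L'}$. Hence \eqref{eq:rec} extends $U$ to a Kam operator of level $\infty$ whose restrictions lie in every $\mathcal S_{L'}$. By Step~1 the associated polynomials are truncations of one formal series $\sum_p\rho'_p$. As in \eqref{eq:rhop}, $\|\rho'_p\|=\|\rho_p\|$, so this series converges in $L^2$ to an even real function. Proposition~\ref{prop:inf} now shows that $U=T_gW$ with $W\in\Omega_L(\rho)$, and that $(\rho')^{\downarrow2L}=T_g\rho^{\downarrow2L}$. Proposition~\ref{prop:red} completes the proof.
\end{proof}

\section{Counting the Solutions}\label{sec:count}

Let $\nu_L(\rho)$ be the number of congruence classes of structures $\Phi'$ of bandlimit $L$ that reproduce the double moments of $(\Phi,\rho)$ for some viewing density $\rho'$. Here $\Phi$ has bandlimit $L$ and satisfies Assumption~\ref{ass}. By Proposition~\ref{prop:red}, this number does not depend on $\Phi$.

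\begin{corollary}\label{cor:count}
Let $\rho$ be a viewing density.
\begin{enumerate}
\item[(a)] For $2\le L\le\infty$, we have $\nu_L(\rho)\ge|G_\rho^+|$.
\item[(b)] Suppose that $L=\infty$, or that $\rho$ is smooth and $L$ is sufficiently large in terms of $\rho$. Then
\[
\nu_L(\rho)=\begin{cases}1&\text{if $G_\rho^+$ is trivial},\\ 2&\text{if }G_\rho^+\cong\mathbb Z_2,\\ 16&\text{if }G_\rho^+\cong\mathbb Z_2\times\mathbb Z_2,\end{cases}
\]
and $\nu_L(\rho)$ is uncountable in all other cases. If $G_\rho$ is finite, the classes are parametrized by a compact manifold of dimension $\#\{g\in G_\rho^+:g^2\ne I\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Assumption~\ref{ass}, $W_1\Phi$ and $W_2\Phi$ are congruent exactly when $W_2W_1^{-1}=T_k$ on $V_L$ for some $k\in\O(3)$.

(a) For $g\in G_\rho^+$ let
\[
W_g=\tfrac12(I+T_{-I})+\tfrac12T_g(I-T_{-I})\in\Omega_L(\rho).
\]
This operator keeps the even part of the structure and rotates the odd part. The map $g\mapsto W_g$ is a homomorphism. If $W_g=T_k$, then $k$ acts trivially on $\cH_2$, so $k=\pm I$. The action on $\cH_1$ gives $g=k$, and hence $g=I$. So the structures $W_g\Phi$ are pairwise incongruent.

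(b) An infinite closed subgroup of $\SO(3)$ is uncountable, so by (a) we may assume $G=G_\rho$ is finite. For large $L$ the operators $T_g|_{V_L}$, $g\in G$, are linearly independent, by polynomial interpolation on a free orbit. Then $\Omega=\Omega_L(\rho)$ is the group of orthogonal elements of the group algebra $\R[G]$ with coefficient sum one. For large $L$ the stabilizer of $\rho^{\downarrow2L}$ also equals $G$, because a decreasing sequence of closed subgroups of $\O(3)$ is eventually constant. If $T_k\in\Omega$, then $T_k$ commutes with the operators \eqref{eq:B}, and Lemma~\ref{lem:B}(a),(c) gives $k\in G$. The same holds for $L=\infty$.

By Theorems~\ref{thm:inf} and~\ref{thm:fin}, the classes thus correspond to the cosets $G\backslash\Omega$. The Lie algebra of $\Omega$ is spanned by the elements $g-g^{-1}$. Its dimension is $\frac12\#\{g\in G:g^2\ne I\}=\#\{g\in G_\rho^+:g^2\ne I\}$. Among finite rotation groups, this is zero only for the three listed. For these, $\R[G]\cong\R^{|G|}$ and $|\Omega|=2^{|G|-1}$. The number of cosets is $2^{|G|-1}/|G|$, with $|G|=2,4,8$.
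\end{proof}

\begin{example}\label{ex}
In each case $L$ is infinite or sufficiently large.
\begin{enumerate}
\item A symmetrized von Mises--Fisher mixture has the form $\rho(v)=\sum_i\alpha_i\cosh(\kappa_iu_i\cdot v)$ with $\alpha_i>0$ and $u_i\in S^2$. Let the concentrations $\kappa_i>0$ be distinct. Since distinct exponentials are linearly independent on $S^2$, we have $g\in G_\rho$ exactly when $gu_i=\pm u_i$ for all $i$. Suppose the $u_i$ are linearly independent and no two are perpendicular. Then $\nu_L$ is uncountable for one mode, is $2$ for two modes, and is $1$ for three. With two modes, the second molecule is obtained by turning the odd part of $\Phi$ through the angle $\pi$ about $u_1\times u_2$.
\item For a Bingham density $\rho(v)\propto\exp(v^{\mathsf T}Av)$, where $A$ is symmetric with distinct eigenvalues, $\nu_L=16$.
\item Let $\varepsilon>0$ be small and
\[
\rho(v)=1+\varepsilon\bigl(v_1^2-v_2^2+v_1v_2(v_1^2-v_2^2)+v_2v_3(v_2^2-v_3^2)\bigr).
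\]
The quadratic harmonic forces a symmetry to be a diagonal sign matrix, and the quartic harmonic forces its signs to agree. So $\nu_L=1$. Degree four is the least possible, since a density of degree two is preserved by three half-turns.
\end{enumerate}
\end{example}

\begin{remark}[The threshold must depend on $\rho$]
Fix $L$. Add to the constant $1$ three small zonal harmonics of distinct even degrees greater than $2L$, with axes as in Example~\ref{ex}(1). Then $G_\rho^+$ is trivial but $\rho^{\downarrow2L}=1$, so Kam's full ambiguity remains at bandlimit $L$.
\end{remark}

\begin{remark}[The criterion fails for atomic distributions]
Place six distinct weights on the six axes spanned by $e_i\pm e_j$, $i<j$. The only symmetries of this measure are $\pm I$. The harmonic polynomial $q=(x_1^2-x_2^2)(x_2^2-x_3^2)(x_3^2-x_1^2)$ vanishes on all six image planes. Hence the Kam operator $f\mapsto f-2\langle f,q\rangle q/\|q\|^2$ changes no image of the second dataset. It fixes $\cH_1$, so it is not of the form $T_g$. Uniqueness therefore fails for all $L\ge6$.
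\end{remark}

\section{Conclusion}\label{sec:concl}

For radially independent structures, a smooth second viewing density gives unique recovery at all large bandlimits exactly when it has no rotational symmetry. Without a bandlimit the same criterion holds for every density, and the symmetry group determines the whole set of solutions.

Several questions remain. Our proof gives no bound on $L_0(\rho)$, so it does not replace the generic theorem of \cite{KMSX} at a prescribed small bandlimit. For axially symmetric densities and finite $L$, we have shown that uniqueness fails but have not listed all solutions. We have not addressed stability under sampling error. Finally, the last remark shows that singular viewing distributions have further obstructions, which it would be interesting to classify.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:baire}}

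Fix $Y\in\cH_\ell$ and $j\ge1$. Let $\mathcal O_{Y,j}$ be the set of $\Phi$ for which some linear combination of shells is at distance less than $1/j$ from $Y$ in $C^j(S^2)$. This set is open, because $\Phi\mapsto f_r$ is continuous into $C^j$. Assumption~\ref{ass} defines the intersection of these sets over all $j$ and a countable basis of harmonics $Y$. By Baire's theorem, it suffices to show that each is dense.

The map $r\mapsto f_r\in C^j$ is real analytic on $\R$. A continuous functional that vanishes on the observed shells therefore vanishes on all Taylor coefficients at $r=0$. These are nonzero multiples of
\[
\mu_k(x)=\int\Phi(y)(x\cdot y)^k\,\der y.
\]
By Hahn--Banach, each $\mu_k$ lies in the closed span of the shells.

Take $\Phi(y)=\Phi_0(y)+\varepsilon Y(y/|y|)$ on the unit ball, where $\varepsilon\ne0$ and $\Phi_0$ is supported in $|y|\le a$ for some $a<1$. Such functions are dense. The Funk--Hecke formula gives
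\[
\mu_k=\varepsilon\beta_kY+O(k^ja^k)\ \text{ in }C^j,\qquad\beta_k=\frac{2\pi}{k+3}\int_{-1}^1t^kP_\ell(t)\,\der t.
\]
As $k\to\infty$ with $k\equiv\ell\pmod2$, we have $\beta_k\sim4\pi/k^2$. So $\mu_k/(\varepsilon\beta_k)\to Y$, and $\Phi\in\mathcal O_{Y,j}$. \qed

\subsection{Proof of Lemma~\ref{lem:B}}

(a) The function $R\mapsto\langle f,T_RY_\ell^n\rangle\langle T_RY_k^n,\tilde f\rangle$ depends only on $Re_3$. It is a matrix coefficient of $\cH_k\otimes\cH_\ell$, so as a function on $S^2$ it has degree at most $k+\ell$. Equivariance under $\SO(3)$ follows from invariance of $\der R$. For $g=-I$ it holds because $\rho$ is even and $k\equiv\ell\pmod2$.

(b) We have $T_RY_p^0(x)=\sqrt{2p+1}\,P_p(x\cdot Re_3)$, and $h_p(x\cdot v)$ is the kernel of $\Pi_p$.

(c) The highest weight vector satisfies $|\langle T_{R'}Y_\ell^\ell,T_RY_\ell^\ell\rangle|^2=\bigl(\frac{1+u\cdot v}2\bigr)^{2\ell}$, where $u=R'e_3$ and $v=Re_3$. So $B^\ell_{\ell\ell}(\rho)$ determines the function
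\[
u\mapsto\int(1+u\cdot v)^{2\ell}\rho(v)\,\der v.
\]
By Rodrigues' formula and integration by parts, $\int_{-1}^1(1+t)^{2\ell}P_p(t)\,\der t>0$ for $p\le2\ell$. The Funk--Hecke formula then recovers each $\rho_p$ with $p\le 2\ell$.

(d) Let $Z_n$ be the orthogonal projection onto $Y_\ell^n$, so that $B^n_{\ell\ell}(\sigma)=\int T_RZ_nT_R^{-1}\sigma(Re_3)\,\der R$. Under conjugation, the endomorphisms of the complexification of $\cH_\ell$ split orthogonally into irreducible components of degrees $0,\dots,2\ell$. By Schur orthogonality, only degree $2\ell$ contributes to the integral.

The matrix $\operatorname{diag}(n^j)$ is a multiple of the $j$th power of an infinitesimal rotation, so it has components of degree at most $j$. The matrices with $j<2\ell$ span a hyperplane among the diagonal matrices. By the finite difference formula, its normal vector has entries $t_n=(-1)^{\ell-n}\binom{2\ell}{\ell+n}$. Since $t_\ell=1$, the matrix $Z_n-t_nZ_\ell$ lies in this hyperplane and contributes zero. For admissible $n$ the sign of $t_n$ is positive. \qed

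\subsection{Proof of Proposition~\ref{prop:S}}

(a) Let $A=M_{h_p(x_3)}(I+T_{s_{e_3}})$. The two factors are self-adjoint, and they commute because $h_p$ is even. We have $S_p(\rho)=\int T_RAT_R^{-1}\rho(Re_3)\,\der R$, so $S_p(\rho)$ is bounded and self-adjoint.

The reflection $s_{e_3}$ multiplies $Y_\ell^n$ by $(-1)^{\ell-n}$. Multiplication by $h_p(x_3)$ preserves $n$ and the parity of the degree. Thus $\Pi_kAY_\ell^n$ equals $2\langle h_p(x_3)Y_\ell^n,Y_k^n\rangle Y_k^n$ for admissible triples and is zero otherwise. This gives \eqref{eq:SB}.

(b) The first term in \eqref{eq:S} is $\rho_p(x)f(x)$. Call the second term $K_p(\rho)f(x)$. For fixed $x$, the map $v\mapsto y=s_vx$ is two-to-one almost everywhere. With $t=|v\cdot x|$ we have
\[
|x-y|=2t,\qquad x\cdot y=1-2t^2,\qquad v=\pm\frac{x-y}{|x-y|}.
\]
In polar coordinates about $x$, the two preimages together carry measure $2\,\der t\,\der\varphi/4\pi$, while $\der y=4t\,\der t\,\der\varphi/4\pi$. The ratio is $1/|x-y|$, which gives \eqref{eq:kernel}.

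For smooth $\rho$ this kernel is weakly singular, so $K_p(\rho)$ is compact. In general $\|K_p(\rho)\|\le(2p+1)\|\rho\|_{L^1}$ by \eqref{eq:S}, and compactness follows by approximating $\rho$ with smooth even functions. \qed

\subsection{Proof of Proposition~\ref{prop:red}}

For the uniform density, $m_1[\Phi,1]=\Pi_0f_r$, and Kam's formula \cite{Kam} reads
\[
m_2[\Phi,1](r,\varphi,s,\psi)=\sum_\ell\langle\Pi_\ell f_r,\Pi_\ell f_s\rangle\,P_\ell(\cos(\varphi-\psi)).
\]
Two families of vectors in $\cH_\ell$ have the same Gram matrix exactly when they differ by an orthogonal map. So the uniform moments agree exactly when $\Phi'=U\Phi$ for a Kam operator $U$.

The other second moments then agree exactly when $b^n_\rho(f,\tilde f)=b^n_{\rho'}(Uf,U\tilde f)$ for all $n$ and all shells $f,\tilde f$ of $\Phi$. Both sides are real-bilinear and continuous in the $C^\infty$ topology. By Assumption~\ref{ass} and the density of polynomials, the identity holds for all shells if and only if it holds on $V_L$. By \eqref{eq:bB}, this is \eqref{eq:key}. Taking $\tilde f=1$ shows that the remaining first moments then agree too. \qed

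\section{Proofs for Section~\ref{sec:unique}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:compact}}

Suppose $D\ne0$. Then $D$ has an eigenvalue $\lambda\ne0$, with a finite-dimensional eigenspace $E$. Since $D$ changes degrees by at most $p$, it also acts on formal series $u=\sum_\ell u_\ell$ with $u_\ell\in\cH_\ell$.

We claim that if $Du=\lambda u$ and $\|u_\ell\|$ grows at most polynomially, then $\|u_\ell\|$ decays exponentially. Indeed,
\[
|\lambda|\,\|u_\ell\|\le\|\Pi_\ell D\|\sum_{|k-\ell|\le p}\|u_k\|,
\]
and $\|\Pi_\ell D\|\to0$ by compactness. So there is an $\ell_0$ with $\|u_\ell\|\le\frac12\max_{|k-\ell|\le p}\|u_k\|$ for $\ell\ge\ell_0$. Applying this $j=\lfloor(\ell-\ell_0)/p\rfloor$ times gives $\|u_\ell\|\le2^{-j}\max_{k\le2\ell}\|u_k\|$, which proves the claim. A harmonic series with exponential decay sums to a real analytic function. Such a $u$ therefore lies in $E$, and every element of $E$ is real analytic.

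Let $u\in E$. The partial sums of $u$ converge uniformly to $u$, and their images under $D$ converge uniformly to $\lambda u$. Passing to the limit in \eqref{eq:wsym} gives
\[
\int uw\,(D\tilde f)=\lambda\int uw\,\tilde f\qquad\text{for all }\tilde f\in V_\infty.
\]
Thus the harmonic series of $uw$ is a formal eigenvector of $D$ with eigenvalue $\lambda$. Its terms have norm at most $\sqrt{2\ell+1}\,\|uw\|_{L^1}$. By the claim, $uw\in E$.

Multiplication by $w$ is therefore a symmetric endomorphism of $E$. It has an eigenvector $u\ne0$, so $(w-c)u=0$ almost everywhere for some $c\in\R$. A nonzero real analytic function vanishes only on a null set. Hence $w=c$ almost everywhere, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

We use the following form of the Burnside--Wedderburn theorem. Given finitely many pairwise inequivalent, absolutely irreducible real representations of a group, any choice of an endomorphism of each is realized by one real linear combination of group elements. Since $U1=1$, we have $\rho'_p=U\rho_p$. If $\rho=1$, then $\rho'=1$, and this theorem applied to the spaces $\cH_\ell$ gives $U\in\Omega_\infty(1)$. From now on assume $\rho\ne1$.

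For $a\in V_\infty$ write $a'=Ua$, and let
\[
\mathcal C=\{a\in V_\infty:UM_a=M_{a'}U\}.
\]
This is an algebra containing every $\rho_p$, and $a\mapsto a'$ is an injective homomorphism on it. Put $\Gamma(a,b)=\nabla a\cdot\nabla b$. Since $U$ commutes with $\Delta$ and $[[\Delta,M_a],M_b]=2M_{\Gamma(a,b)}$, the algebra $\mathcal C$ is closed under $\Gamma$, and $\Gamma(a,b)'=\Gamma(a',b')$. In particular, the Gram determinant
\[
J(a,b)=\Gamma(a,a)\Gamma(b,b)-\Gamma(a,b)^2
\]
satisfies $J(a,b)'=J(a',b')$. For $y\in S^2$, the functional $\mu_y(f)=(Uf)(y)$ is a distribution on $S^2$, and
\begin{equation}\label{eq:mu}
(a-a'(y))\,\mu_y=0\qquad\text{for all }a\in\mathcal C.
\end{equation}

\paragraph{Case 1: $J(a,b)\not\equiv0$ for some $a,b\in\mathcal C$.} Consider the maps $F=(a,b)$ and $F'=(a',b')$ from $S^2$ to $\R^2$. Since $J(a',b')\not\equiv0$, the map $F'$ is a local diffeomorphism on a nonempty open set. The critical values of $F$ form a closed null set, by Sard's theorem. So there is a small open disc $\mathcal D\subset S^2$ on which
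\[
F^{-1}(F'(y))=\{\phi_1(y),\dots,\phi_N(y)\},
\]
where the $\phi_i$ are diffeomorphisms onto open sets with disjoint closures.

By \eqref{eq:mu}, $\mu_y$ is supported on this finite set, and near each of its points it is annihilated by a system of local coordinates centered there. Hence $\mu_y$ is a combination of Dirac masses:
\begin{equation}\label{eq:local}
(Uf)(y)=\sum_i\alpha_i(y)f(\phi_i(y)),\qquad y\in\mathcal D,\quad f\in C^\infty(S^2).
\end{equation}
Choose a smooth $\chi_i$ equal to $1$ on $\phi_i(\mathcal D)$ and to $0$ on the other images. Then $\alpha_i=U\chi_i$ on $\mathcal D$, so $\alpha_i$ is smooth. After shrinking $\mathcal D$ and discarding zero terms, we may assume that no $\alpha_i$ vanishes anywhere. At least one term remains, since $U1=1$.

Applying $\Delta U=U\Delta$ to $\chi_if$ gives
\[
\Delta\bigl(\alpha_i\cdot(f\circ\phi_i)\bigr)=\alpha_i\cdot(\Delta f)\circ\phi_i\qquad\text{on }\mathcal D.
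\]
Comparing second-order terms shows that $\phi_i$ is a local isometry. It is therefore the restriction of $g_i^{-1}$ for some $g_i\in\O(3)$. Comparing first-order terms then gives $\nabla\alpha_i=0$. For polynomial $f$, the identity \eqref{eq:local} now extends from $\mathcal D$ to $S^2$ by analyticity. Thus $U=\sum_i\alpha_iT_{g_i}$.

Finally, evaluate $U(\rho_p\chi_i)=\rho'_p\,U\chi_i$ on $\mathcal D$. This gives $T_{g_i}\rho_p=\rho'_p$ there, and hence everywhere. So $T_{g_i}\rho=\rho'$ for each $i$, and $g_1^{-1}g_i\in G_\rho$. The lemma holds with $g=g_1$.

\paragraph{Case 2: $J(a,b)\equiv0$ for all $a,b\in\mathcal C$.} We proceed in three steps.

\emph{Step 1: both densities are axially symmetric.} Choose an even $p\ge2$ with $\tau=\rho_p\ne0$, and work near a point where $\nabla\tau\ne0$. There every element of $\mathcal C$ is a function of $\tau$. In particular $|\nabla\tau|$ is, and so is $\Delta\tau=-p(p+1)\tau$. The geodesic curvature $\operatorname{div}(\nabla\tau/|\nabla\tau|)$ is then constant along each level curve. So the level curve through our point is an arc of a circle, with some axis $u$.

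A suitable function of $\tau$ has unit gradient and vanishes on this arc, so it is the signed distance to the arc. Thus the infinitesimal rotation about $u$ annihilates every element of $\mathcal C$ near our point, and hence everywhere. It follows that $\rho_q=\beta_qP_q(u\cdot x)$ for all even $q$.

The same argument applied to $U\mathcal C$ gives $\rho'_q=\beta'_qP_q(u'\cdot x)$. After replacing $(U,\rho')$ by $(T_g^{-1}U,T_g^{-1}\rho')$ for a suitable $g$, and choosing coordinates, we may assume $u=u'=e_3$. The operators $M_{\rho_q}$ and $M_{\rho'_q}$ have the same spectrum, so $\rho_q$ and $\rho'_q$ have the same range. For even $q\ge2$ we have $P_q(\pm1)=1$ and $|P_q|<1$ on $(-1,1)$. Hence $\beta_q=\beta'_q$, and $\rho'=\rho$. Rescaling, we may take $\tau=P_p(x_3)$, and $U$ commutes with $M_\tau$.

\emph{Step 2: $U$ commutes with $M_{x_3^2}$.} Put $a_0=\tau$ and $a_{j+1}=\Gamma(\tau,a_j)$. Then $a_j\in\mathcal C$ and $a_j'=a_j$. Fix $y$ with $\nabla\tau(y)\ne0$, and let $x$ lie in the support of $\mu_y$. By \eqref{eq:mu}, $a_j(x)=a_j(y)$ for all $j$.

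Differentiation at unit speed along a meridian, in the direction of $\nabla\tau$, sends $a_j$ to $a_{j+1}/\sqrt{a_1}$. So all such derivatives of $\tau$ agree at $x$ and at $y$. If $\theta_x$ and $\theta_y$ are the colatitudes, it follows that
\[
P_p(\cos(\theta_x+\epsilon t))=P_p(\cos(\theta_y+\epsilon't))\qquad\text{for all }t,
\]
with some signs $\epsilon,\epsilon'$. In the expansion
\[
P_p(\cos\theta)=4^{-p}\sum_{j=0}^p\binom{2j}j\binom{2p-2j}{p-j}e^{\ii(p-2j)\theta}
\]
the coefficient of $e^{2\ii\theta}$ is nonzero. Therefore $\cos2\theta_x=\cos2\theta_y$, that is, $x_3^2=y_3^2$.

Write $\tau=\Psi(x_3^2)$ with $\Psi$ a polynomial. Its derivative at $y_3^2$ is nonzero, since $\nabla\tau(y)\ne0$. So near the support of $\mu_y$, the function $x_3^2-y_3^2$ is a smooth multiple of $\tau-\tau(y)$. By \eqref{eq:mu} it annihilates $\mu_y$. Thus $U(x_3^2f)(y)=y_3^2\,(Uf)(y)$ on a dense set of $y$, and hence everywhere.

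\emph{Step 3: $U\in\Omega_\infty(\rho)$.} For $0\le m\le\ell$, let $\cH_{\ell,m}$ be the real functions in the span of $Y_\ell^{\pm m}$. The operator $\Pi_\ell M_{x_3^2}$ acts on $\cH_{\ell,m}$ by the scalar
\[
\frac{2\ell^2+2\ell-1-2m^2}{(2\ell-1)(2\ell+3)}.
\]
These scalars are distinct for distinct $m$, so $U$ preserves each $\cH_{\ell,m}$. By the three-term recurrence for associated Legendre functions, $\Pi_{\ell+2}M_{x_3^2}$ maps $\cH_{\ell,m}$ bijectively onto $\cH_{\ell+2,m}$. This map commutes with $U$. It also commutes with the stabilizer $G$ of $\{\pm e_3\}$ in $\O(3)$, which is contained in $G_\rho$.

It therefore suffices to match $U$ with a combination of elements of $G$ on those spaces $\cH_{m,m}$ and $\cH_{m+1,m}$ that lie in a given $V_L$. These representations of $G$ are absolutely irreducible. They are pairwise inequivalent, as one sees from the rotations about $e_3$ and from $-I$. The Burnside--Wedderburn theorem finishes the proof. \qed

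\section{Proofs for Section~\ref{sec:band}}\label{app:C}

\subsection{Proof of Lemma~\ref{lem:Q}}

Let $\lambda_{p,\ell}$ be the average of the numbers $\langle h_p(x_3)Y_\ell^n,Y_\ell^n\rangle$ over admissible $n$, with weights proportional to $\binom{2\ell}{\ell+n}$. Then $|\lambda_{p,\ell}|\le\max|h_p|=2p+1$. By \eqref{eq:SB} and Lemma~\ref{lem:B}(d), $Q_{p,\ell}(\sigma)=0$ for all $\sigma\in\cH_{2\ell}$. Higher degrees do not contribute by Lemma~\ref{lem:B}(a), and $\rho$ has no odd components. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

We use three standard facts about scalar classical pseudodifferential operators on $S^2$; see \cite[Chapter~7]{Taylor} and \cite{Weinstein}.
\begin{enumerate}
\item[(F1)] An operator of order $m$ maps the Sobolev space $H^s$ boundedly to $H^{s-m}$. The commutator of operators of orders $m$ and $m'$ has order $m+m'-1$, and its principal symbol is $-\ii$ times the Poisson bracket of theirs. If $Z$ is elliptic of order zero, then $\|f\|\le C\|Zf\|+C\|f\|_{H^{-1}}$.
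\item[(F2)] Suppose a kernel is smooth off the diagonal. Suppose that in local coordinates, with $y=x+t\omega$ and $|\omega|=1$, it equals $t^{-1}$ times a function of $(x,t,\omega)$ that is smooth up to $t=0$. Then it defines a classical operator of order $-1$.
\item[(F3)] The operator $\Lambda=\sum_\ell\ell\,\Pi_\ell=(\frac14-\Delta)^{1/2}-\frac12$ has order one and principal symbol $|\xi|$. If $Z$ has order $m$, then $e^{\ii t\Lambda}Ze^{-\ii t\Lambda}$ is a smooth family of operators of order $m$. Its principal symbol is that of $Z$ composed with the geodesic flow (Egorov's theorem).
\end{enumerate}

\emph{Step 1: the operators.} By \eqref{eq:kernel} and (F2), $K_p(\rho)$ has order $-1$. Hence $S_p(\rho)$ has order zero and principal symbol $\rho_p(x)$. For even $k\ge0$ put
\[
A_{p,k}=\sum_{j\ge k}\Pi_{j-k}S_p(\rho)\Pi_j=\frac1{2\pi}\int_0^{2\pi}e^{\ii kt}\,e^{\ii t\Lambda}S_p(\rho)e^{-\ii t\Lambda}\,\der t,\qquad
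C_{p,k}=[A_{p,k},A_{p,k+2}]\,\Lambda.
\]
These operators have order zero by (F1) and (F3). Moreover $A_{0,0}-I$ has order $-1$, because $S_0(\rho)=I+K_0(\rho)$. Let $\mathcal Z$ be the family consisting of all $A_{p,k}$ with $k\ge2$ and all $C_{p,k}$ with $k\ge0$.

\emph{Step 2: the principal symbols of $\mathcal Z$ have no common zero.} Identify a unit covector $(x,\xi)$ with the rotation $R$ whose columns are $x$, $\xi$ and $x\times\xi$. Its geodesic is $t\mapsto Re(t)$. Put $\gamma_{p,m}(R)=\langle T_RY_p^m,\rho_p\rangle$, with $\gamma_{p,m}=0$ for $|m|>p$. By (F3), for $k\le p$ the principal symbol of $A_{p,k}$ is
\[
\frac1{2\pi}\int_0^{2\pi}e^{\ii kt}\rho_p(Re(t))\,\der t=N_p^k\,\gamma_{p,k}(R).
\]
Here $N_p^k\ne0$, since $p$ and $k$ are even.

Let $X_1$ and $X_2$ be the left-invariant vector fields that rotate the frame $R$ about its first and second column. The field $X_1$ turns $\xi$ with $x$ fixed. The field $X_2$ moves $x$ perpendicularly to $\xi$ and transports $\xi$ in parallel. So, up to an overall sign, the Poisson bracket of two symbols $a,b$ of degree zero is $X_1a\,X_2b-X_2a\,X_1b$ on unit covectors. This is a nonzero constant times $X_+a\,X_-b-X_-a\,X_+b$, where $X_\pm=X_1\pm\ii X_2$. The ladder relations for spherical harmonics give
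\[
X_\pm\gamma_{p,m}=-\ii\,\kappa_m^\pm\,\gamma_{p,m\pm1},\qquad\kappa_m^\pm=\sqrt{p(p+1)-m(m\pm1)}.
\]
Thus, for odd $m$ with $1\le m\le p-1$, the principal symbol of $C_{p,m-1}$ is a nonzero constant times
\begin{equation}\label{eq:bracket}
\kappa^+_{m-1}\kappa^-_{m+1}\,\gamma_{p,m}^2-\kappa^-_{m-1}\kappa^+_{m+1}\,\gamma_{p,m-2}\,\gamma_{p,m+2},
\end{equation}
and $\kappa^+_{m-1}\kappa^-_{m+1}\ne0$.

Fix $R$. Since $G_\rho$ is finite, $\rho$ is not invariant under all rotations about $Re_3$. As $\rho$ is real, $\gamma_{p,m}(R)\ne0$ for some even $p$ and some $m\ge1$. For this $p$ take the largest such $m$. If $m$ is even, the symbol of $A_{p,m}$ is nonzero at $R$. If $m$ is odd, then $m\le p-1$ and $\gamma_{p,m+2}(R)=0$, so \eqref{eq:bracket} is nonzero at $R$.

By compactness of $\SO(3)$, there are $Z_1,\dots,Z_s\in\mathcal Z$ such that $\sum_iZ_i^*Z_i$ is elliptic. By (F1), there is a constant $C$ independent of $\ell\ge1$ such that
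\begin{equation}\label{eq:elliptic}
\|f\|\le C\sum_{i=1}^s\|Z_if\|+C\ell^{-1}\|f\|\qquad\text{for all }f\in\cH_\ell.
\end{equation}

\emph{Step 3: spanning.} Let $f\in\cH_\ell$ be orthogonal to $\mathcal E_\ell$ and to every $Q_{q,\ell}(\rho)\mathcal E_\ell$. The operators $S_p(\rho)$ and $Q_{q,\ell}(\rho)$ are self-adjoint. So for all even $p$ and all even $k\ge2$,
\[
A_{p,k}f=0\qquad\text{and}\qquad A_{p,k}\,(A_{p,0}-\lambda_{p,\ell}A_{0,0})f=0.
\]
The first identity gives $C_{p,k}f=0$ for $k\ge2$. For $k=0$, the two identities give
\[
C_{p,0}f=-\ell\,A_{p,2}A_{p,0}f=-\ell\,\lambda_{p,\ell}\,A_{p,2}A_{0,0}f=\ell\,\lambda_{p,\ell}\,[A_{0,0}-I,A_{p,2}]f.
\]
The last commutator has order $-2$, and $|\lambda_{p,\ell}|\le2p+1$. Hence $\|C_{p,0}f\|=O(\ell^{-1})\|f\|$ for each fixed $p$. Only finitely many operators occur in \eqref{eq:elliptic}, so $\|f\|\le C'\ell^{-1}\|f\|$ with $C'$ independent of $\ell$. For $\ell>C'$ this forces $f=0$. \qed

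\end{document}
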